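\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bw}{bw}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Optimal Block Tridiagonal Reduction: NP-Hardness for Perturbed Hermitian Matrices and Sharp Asymptotics for Quasiseparable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block Lanczos method brings a low rank perturbation of a Hermitian matrix to block tridiagonal form with small blocks. In this paper we study the smallest block size that a unitary similarity can attain. For every fixed $b\ge2$ it is NP-hard to decide whether blocks of size at most $b$ are possible, even for almost normal matrices with $\rank(A-A^H)=6b$. For quasiseparable matrices of order two it is NP-hard to approximate the smallest block size within any constant factor. Every $n\times n$ quasiseparable matrix of order $r$ can be reduced by a finite procedure to blocks of size $(1+o(1))\,n/(2\log_2(n/r))$ as $n/r\to\infty$. For almost all such complex matrices this is asymptotically optimal, including the constant.
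\end{abstract}

\noindent{\small{\bf Keywords} Block tridiagonal reduction, almost normal matrix, quasiseparable matrix, generalized Krylov subspace, NP-hardness}

\section{Introduction}

Condensed forms under unitary similarity are the starting point of most eigenvalue algorithms. For $A\in\C^{n\times n}$, let $\beta(A)$ be the least $b$ such that $U^HAU$ is block tridiagonal, with square diagonal blocks of size at most $b$, for some unitary $U$. The least attainable half-bandwidth is at most $2\beta(A)-1$ and, unless $A$ is normal, at least $\beta(A)$. One has $\beta(A)=1$ for every matrix of size $n\le4$, and this fails for each $n\ge5$ \cite{Lo88,FW96,Pa01}. Other sparse forms which are valid for all matrices or operators are studied in \cite{AD10,PPW19}.

More can be said when $A$ is close to normal. The generalized Lanczos procedure reduces normal matrices and their low rank perturbations to block tridiagonal form \cite{EI97,IK09}. In \cite{BDC13} a matrix is called \emph{almost normal} if $A^HA-AA^H=CA-AC$ for a matrix $C$ of low rank. Bevilacqua, Del Corso and Gemignani \cite{BDG13} show that, under nondegeneracy assumptions, the block Lanczos method reduces such a matrix to blocks of size at most $2\rank C$. For rank one perturbations they obtain blocks of size two in the Hermitian case, four in the unitary case, and at most six for a normal matrix with spectrum on a conic. Their aim is to replace rank structured representations by banded ones.

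Two questions decide how far this program can go. The results of \cite{BDG13} are sufficient conditions, so the first question is whether one can recognize the matrices that admit small blocks. The second is whether rank structure alone, without near normality, produces small blocks. For permutation similarities, the analogous questions concern the bandwidth of a graph. Computing it is NP-hard \cite{Pap76}, and so is approximating it within a constant factor \cite{DFU11}, but every fixed bandwidth can be recognized in polynomial time \cite{Sa80}. Graphs of bounded degree whose subgraphs have separators of bounded size have bandwidth $O(n/\log n)$ \cite{BPTW10}. We know of no corresponding results for unitary similarities.

In this paper we first prove that, for every fixed $b\ge2$, it is NP-hard to decide whether $\beta(A)\le b$. The input has rational real and imaginary parts, written in binary. The result holds for matrices with $\rank(A-A^H)=6b$, which are almost normal with $C=A^H-A$. Hence, unless $\mathrm P=\mathrm{NP}$, no criterion testable in polynomial time characterizes reducibility to $2\times2$ blocks, even among bounded rank perturbations of Hermitian matrices. Then we show that it is NP-hard to approximate $\beta(A)$ within any constant factor for quasiseparable matrices of order two. Finally, we prove that the largest value of $\beta$ on complex quasiseparable matrices of order $r$, and also its value almost everywhere, is
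\[
(1+o(1))\,\frac{n}{2\log_2(n/r)}\qquad\text{as } n/r\to\infty .
\]
The same estimate, with $r=1$, holds for almost every complex tridiagonal matrix plus a rank one matrix. This should be compared with the blocks of size two that are available when the tridiagonal part is Hermitian.

Some of our tools have earlier sources. The combinatorial choice in the first proof comes from the fact that spectral data at an interior site determine a Jacobi matrix only up to a splitting of a set of eigenvalues \cite{GS97}. Subset sums were encoded as interpolation conditions in \cite{GRS00}. Our procedure for quasiseparable matrices is a linear analogue of the layout in \cite{BPTW10}. The lower bound uses dimension expanders \cite{LZ08,Re22}, and it is related to the fact that generic matrices generate the full matrix algebra by words of logarithmic length \cite{KS16}.

\section{Block tridiagonal forms and Krylov subspaces}

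In this section we express $\beta(A)$ in terms of subspaces. For $X,Y\in\C^{n\times n}$, let $\W_\ell(X,Y)$ be the span of $I$ and of all products of at most $\ell$ factors $X$ or $Y$. For a vector or a subspace $S$, the \emph{generalized Krylov subspace} $\K_\ell(X,Y;S)$ is the span of $\W_\ell(X,Y)S$. When $(X,Y)=(A,A^H)$ we write $\W_\ell$ and $\K_\ell(S)$. If $A=H+\mathrm iK$ with $H$ and $K$ Hermitian, the pair $(H,K)$ gives the same spaces.

\begin{definition}
A \emph{chain of width $b$} for $(X,Y)$ is a sequence of subspaces $0=V_0\subseteq V_1\subseteq\dots\subseteq V_p=\C^n$ with $\dim V_j-\dim V_{j-1}\le b$ and $XV_j+YV_j\subseteq V_{j+1}$ for all $j$. We put $V_j=0$ for $j<0$ and $V_j=\C^n$ for $j>p$.
\end{definition}

A chain for $(A,A^H)$ makes both $A$ and $A^H$ block upper Hessenberg with respect to the orthogonal \emph{blocks} $B_j=V_j\ominus V_{j-1}$. Conversely, the partial sums of the blocks of a block tridiagonal form are a chain. Thus $\beta(A)\le b$ if and only if $(A,A^H)$ has a chain of width $b$. Zero blocks can be discarded, and
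\begin{equation}\label{band}
\W_\ell B_j\subseteq B_{j-\ell}+\dots+B_{j+\ell}.
\end{equation}

\begin{lem}\label{loc}
Let $A$ be block tridiagonal with respect to the blocks $B_1,\dots,B_p$.
\begin{enumerate}
\item[(a)] If $xy^H\in\W_\ell$, $x\not\perp B_i$ and $y\not\perp B_j$, then $|i-j|\le\ell$.
\item[(b)] If $hh^H\in\W_\rho$, $B_1\not\perp\K_\ell(h)$ and $B_p\not\perp\K_{\ell'}(h)$, then $p-1\le\ell+\ell'+\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a) the $(i,j)$ block of $xy^H$ is nonzero, and we apply \eqref{band}. In (b) choose $W\in\W_\ell$ and $W'\in\W_{\ell'}$ with $Wh\not\perp B_1$ and $W'h\not\perp B_p$, and apply (a) to $Whh^HW'^H$.
\end{proof}

The next lemma turns one pair of unrelated matrices into a lower bound which holds almost everywhere.

\begin{lem}\label{generic}
Let $\Phi\colon\C^t\to\C^{n\times n}$ be a polynomial map whose image contains $X$ and $Y^H$. If $(X,Y)$ has no chain of width $b$, then $\beta(\Phi(\theta))>b$ for almost every $\theta\in\C^t$.
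\end{lem}
\begin{proof}
It is enough to consider strictly increasing chains. For each of the finitely many sequences of dimensions, the chain conditions are algebraic in the pair and in a point of a flag variety. Flag varieties are projective, so the pairs with a chain of width $b$ form a Zariski closed set. Let $F$ be a polynomial which vanishes on this set but not at $(X,Y)$. The map $\Psi(\theta')=\Phi(\overline{\theta'})^H$ is polynomial, and $F(\Phi(\theta),\Psi(\theta'))$ is a nonzero polynomial in $(\theta,\theta')$. Its restriction to $\theta'=\bar\theta$ is therefore nonzero almost everywhere.
\end{proof}

\section{Perturbed Hermitian matrices}

If $A=H+\mathrm iK$ with $K\ne0$, the block Lanczos method applied to $H$, starting from the range of $K$, gives $\beta(A)\le\rank K$; compare \cite[Section 3]{BDG13}. In this section we show that the best improvement of this bound is hard to determine.

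\subsection{Case of fixed block size}

Let $a_1,\dots,a_{2d}$ be distinct positive integers with sum $2\tau$, where $d\ge4$. We call $J\subseteq\{1,\dots,2d\}$ \emph{balanced} if $\sum_{i\in J}a_i=\tau$.

\begin{lem}\label{part}
It is NP-hard to decide whether a balanced set exists, even for instances in which every balanced set has $d$ elements.
\end{lem}
\begin{proof}
It is NP-hard to decide, for positive integers $c_1,\dots,c_d$, whether $\sum\pm c_i=0$ for some choice of signs \cite{Ka72}. Put $M=2+\sum c_i$, $a_{2i-1}=M^i+c_i$ and $a_{2i}=M^i$. A signed sum of the $a_i$ has the form $\sum\epsilon_iM^i+\sum\pm c_i$ with $\epsilon_i\in\{0,\pm2\}$. The last nonzero $\epsilon_i$ would dominate, so the sum vanishes exactly when every pair receives opposite signs and $\sum\pm c_i=0$.
\end{proof}

Fix $b\ge2$ and an instance as in Lemma~\ref{part}. We build $A$ from an arrow matrix, which stores the instance, and from $b$ long rows, which will fix the positions of the blocks.

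Let $Z$ have the orthonormal basis $v,g_1,\dots,g_{2d}$, and define the arrow matrix $G$ by
\[
Gv=\sum_ig_i,\qquad Gg_i=v+a_i^{-1}g_i .
\]
Put $\chi(\lambda)=\det(\lambda I-G)$ and $f(\lambda)=\prod_i(\lambda-a_i^{-1})$. For $x\in Z$ put $\pi_x(\lambda)=v^H\adj(\lambda I-G)\,x$. Then
\begin{equation}\label{arrow}
\frac{\chi}{f}=\lambda-\sum_i\frac1{\lambda-a_i^{-1}},\qquad \pi_v=f,\qquad \pi_{g_i}=\frac{f}{\lambda-a_i^{-1}} .
\end{equation}
Hence $G$ has $2d+1$ distinct eigenvalues, and $x\mapsto\pi_x$ is injective. The shifted matrix $\hat G=G+(2d+3)I$ has all eigenvalues at least $3$. By expanding the resolvent at infinity we find that
\begin{equation}\label{deg}
y^H\hat G^{\,i}x=0\ \ (0\le i<k)\quad\Longrightarrow\quad \deg\, y^H\adj(\lambda I-G)\,x\le 2d-k .
\end{equation}
Define the rational vector $\zeta\in Z$ by $\zeta^Hx=\pi_x'(0)+\tau\,\pi_x(0)$. Logarithmic differentiation shows that
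\begin{equation}\label{bal}
\text{if }\ \pi_x=\alpha\prod_{i\in J}(\lambda-a_i^{-1}),\ \alpha\ne0,\ \text{ then }\ \zeta^Hx=0\iff J\text{ is balanced.}
\end{equation}
Let $P_0=1$, $P_1=\lambda$ and $P_{j+1}=\lambda P_j-P_{j-1}$. These Chebyshev polynomials have their zeros in $(-2,2)$, so we can set
\[
z=P_{d-3}(\hat G)^{-1}\zeta .
\]

Now put
\[
\rho=6b,\qquad N_0=3(d+b)(\rho+1),\qquad N=2N_0+\rho+1,\qquad R=3N .
\]
Add to the basis of $Z$ the orthonormal \emph{row vectors} $e_{s,c}$, where $1\le s\le b$ and $|c|\le R$, omitting those with $s=2$ and $|c|\le d$. We say that $e_{s,c}$ lies in \emph{row} $s$ and has \emph{level} $c$, and we give level $0$ to $Z$. The total dimension is $n=b(2R+1)$. Write
\[
u=e_{1,0},\qquad w_\pm=e_{1,\pm(d-2)},\qquad h_\pm=e_{1,\pm(N+b-1)} .
\]
Let $H_0e_{s,c}=e_{s,c-1}+e_{s,c+1}$, where missing vectors are read as zero, and let
\[
H=(H_0\oplus\hat G)+uz^H+zu^H .
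\]
For each sign, the \emph{gate} $\Gamma_\pm$ is spanned by the $3b-2$ vectors
\[
e_{1,\pm c}\quad(N\le c\le N+b-1),\qquad e_{s,\pm(N+s-1)},\ \ e_{s,\pm(N+s)}\quad(2\le s\le b).
\]
These vectors, together with $u,v,w_-,w_+$, are the $\rho$ \emph{marked} basis vectors. The real symmetric matrix $K$ has the diagonal entries $3,6,\dots,3\rho$ at the marked vectors, in any fixed order. It has off-diagonal entries $1$ at the disjoint pairs
\[
\{u,v\},\qquad \{e_{1,\pm(N+s-2)},\,e_{s,\pm(N+s-1)}\}\quad(2\le s\le b),
\]
and it is zero elsewhere. Finally, $A=H+\mathrm iK$. This matrix is computable in polynomial time.

By Gershgorin's theorem, $K$ has rank $\rho$ and its nonzero eigenvalues are simple. Therefore the orthogonal projectors $\Pi_\pm$ onto $\Gamma_\pm$ and $\Pi_0$ onto $\spn\{u,v\}$, as well as $w_-w_-^H$ and $h_\pm h_\pm^H$, are polynomials in $K$ of degree at most $\rho$.

\begin{lem}\label{yes}
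If a balanced set exists, then $\beta(A)\le b$.
\end{lem}
\begin{proof}
Let $J$ be balanced. Then so is $J^c$, and both have $d$ elements. Let $B_0$ be spanned by $v$ and the row vectors of level $0$. For $|j|>d$ let $B_j$ be spanned by the vectors of level $j$.

Put $Z_J=\spn\{g_i:i\in J\}$ and $g_J=\sum_{i\in J}g_i$. Let $z_J$ be the projection of $z$ onto $Z_J$, and let $\Lambda$ be the compression of $\hat G$ to $Z_J$. It is diagonal with distinct entries. For $0\le j\le d$ define
\[
F_j=\spn\{\,e_{1,-c}+P_{c-1}(\Lambda)z_J,\ \ \Lambda^{c-1}g_J\ :\ 1\le c\le j\,\}.
\]
Then $\dim F_j=2j$ and $F_d=Z_J+\spn\{e_{1,-1},\dots,e_{1,-d}\}$. For $1\le j\le d$ put
\[
B_{-j}=(F_j\ominus F_{j-1})+\spn\{e_{s,-j}:s\ge3\}.
\]
Define $B_1,\dots,B_d$ in the same way from $J^c$ and the positive levels. All blocks have dimension $b$.

We have $HB_0\subseteq B_{-1}+B_0+B_1$ and $HF_j\subseteq F_{j+1}+B_0$ for $j<d$. Together with the description of $F_d$, this shows that $H$ maps $B_{-j}+\dots+B_{-1}$ into $B_{-j-1}+\dots+B_0$ for every $j\ge1$. The same holds on the other side. Since $H$ is Hermitian, it is block tridiagonal.

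In $K$ only the terms $w_\pm w_\pm^H$ need attention, and by symmetry we consider $w_-$. Clearly $w_-\perp F_{d-3}$, so it suffices to show that $w_-\in F_{d-1}$. This holds if $P_{d-3}(\Lambda)z_J$ lies in the hyperplane of $Z_J$ spanned by $g_J,\dots,\Lambda^{d-2}g_J$. Let $0\ne x\in Z_J$ be orthogonal to that hyperplane. Then $\hat G^{\,i}x=\Lambda^ix\perp v$ for $i\le d-1$, and \eqref{deg} gives $\deg\pi_x\le d$. By \eqref{arrow}, $\pi_x$ is divisible by $\prod_{i\in J^c}(\lambda-a_i^{-1})$, so it is a constant multiple of this product. Now \eqref{bal} yields
\[
0=\zeta^Hx=z^HP_{d-3}(\hat G)x=(P_{d-3}(\Lambda)z_J)^Hx,
\]
as required.
\end{proof}

For the converse we must control every unitary similarity. We first estimate how fast some Krylov subspaces grow.

\begin{lem}\label{reach}
The space $\K_{2N+N_0}(w_-)$ contains all basis vectors of level $|c|\le2N$, and $\K_{3N+N_0}(w_-)=\C^n$. The space $\K_{2N+N_0}(h_\pm)$ contains all $e_{s,c}$ with $\pm c>2N$.
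\end{lem}
\begin{proof}
We have $u=\Pi_0H^{d-2}w_-$ and $v\in\spn\{u,Ku\}$. The matrix $(I-\Pi_0)H\in\W_{\rho+1}$ maps $v$ to $\sum g_i$, and the $g_i$ are eigenvectors of it with distinct eigenvalues. Thus $Z\subseteq\K_{d+\rho+2d(\rho+1)}(w_-)\subseteq\K_{N_0}(w_-)$. Moreover, $e_{1,\pm N}=\Pi_\pm H^Nu\in\K_{N+d+2\rho}(w_-)$.

Starting from $e_{1,\pm N}$ or from $h_\pm$, we obtain the part of $\Gamma_\pm$ in row $1$ by $b-1$ applications of $\Pi_\pm H$. One application of $K$ and one more of $\Pi_\pm H$ give the rest of $\Gamma_\pm$. This takes at most $b(\rho+1)+1$ steps.

A gate contains two consecutive vectors of every row, and
\begin{equation}\label{rec}
He_{s,c}=e_{s,c-1}+e_{s,c+1}\qquad\text{whenever } e_{s,c}\ne u .
\end{equation}
So $N+b$ further steps give all row vectors with $0\le\pm c\le2N$, and $2N$ further steps give all those with $\pm c\ge0$. The lemma follows because $d+2\rho+b(\rho+1)+1+b\le N_0$.
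\end{proof}

\begin{lem}\label{rigid}
Suppose that $A$ is block tridiagonal with nonzero blocks of dimension at most $b$. Then there are $2R+1$ blocks, all of dimension $b$. They can be numbered consecutively as $B_{-R},\dots,B_R$ in such a way that $B_{\pm R}$ is spanned by the vectors of level $\pm R$.
\end{lem}
\begin{proof}
Let the blocks be $B_1,\dots,B_p$. From $p\ge n/b$ we get $p-1\ge6N>5N+2N_0+\rho$. Apply Lemma~\ref{loc}(b) and Lemma~\ref{reach}. With $h=w_-$ they show that $B_1$ and $B_p$ are orthogonal to all levels $|c|\le2N$. With $h=h_\pm$ they show that, for each sign, one of $B_1$, $B_p$ is orthogonal to all levels $\pm c>2N$. After reversing the order if necessary, $B_1$ is therefore supported on the levels below $-2N$, and $B_p$ on the levels above $2N$.

Take nonzero vectors $x\in B_1$ and $y\in B_p$. Let $c$ be the highest level at which $x$ is nonzero, and $c'$ the lowest level at which $y$ is nonzero. Let $\xi,\eta\in\C^b$ be the corresponding components. Both $H$ and $K$ are block tridiagonal with respect to the levels. Hence, for a product $W$ of $c'-c$ factors $H$ or $K$, only the level-raising parts of the factors contribute to $y^HWx$.

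The level-raising part of $H$ moves along the rows, and row $2$ is interrupted. We may use $K$ in place of $H$ at one step inside each gate. If $E_{st}$ denote the $b\times b$ matrix units, the possible values of $y^HWx$ thus include
\[
\eta^HM'(I-E_{22})M\xi,\qquad M\in\{I,E_{12},\dots,E_{1b}\},\quad M'\in\{I,E_{21},\dots,E_{b1}\}.
\]
Choose $M$ so that the first entry of $M\xi$ is nonzero. Then the $b$ vectors $M'(I-E_{22})M\xi$ span $\C^b$, and one of the values is nonzero. By \eqref{band}, $p-1\le c'-c\le2R$. Since also $p-1\ge2R$, we get $p=2R+1$, $c=-R$ and $c'=R$. As $x$ and $y$ were arbitrary and $n=bp$, the lemma follows.
\end{proof}

\begin{lem}\label{no}
If $\beta(A)\le b$, then a balanced set exists.
\end{lem}
\begin{proof}
Number the blocks as in Lemma~\ref{rigid}, and put $V_j=\sum_{i\le j}B_i$ and $V_j'=\sum_{i\ge j}B_i$. By applying \eqref{rec} from both ends we obtain
\begin{equation}\label{pin}
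e_{s,c}\in V_c\ \text{ if } c\le0\text{ or }s\ge3,\qquad e_{s,c}\in V'_c\ \text{ if } c\ge0\text{ or }s\ge3 .
\end{equation}
In particular $u\in B_0$, and $v\in\spn\{u,Ku\}\subseteq B_{-1}+B_0+B_1$. Since $d\ge4$, every marked vector other than $v$ is orthogonal to $B_{-1}+B_1$. The $(1,-1)$ block of $K$ vanishes, so that of $vv^H$ vanishes too. Hence
\begin{equation}\label{side}
v\perp B_{-1}\quad\text{or}\quad v\perp B_1 .
\end{equation}

Let $\tilde x\in B_{-d}$ and let $x$ be its component in $Z$. By induction, the vector
\[
q_c=e_{1,-c}+e_{1,c}+P_{c-1}(\hat G)z
\]
belongs to $\K_c(u)\subseteq V'_{-c}$ for $1\le c<d$. So $\tilde x$ is orthogonal to $q_c$, and by \eqref{pin} it is orthogonal to $e_{1,c}$. This gives
\begin{equation}\label{lift}
e_{1,-c}^H\tilde x=-(P_{c-1}(\hat G)z)^Hx,\qquad 1\le c<d .
\end{equation}
If $x=0$, then \eqref{pin} and \eqref{lift} place $\tilde x$ in level $-d$, which has dimension $b-1$. We can therefore choose $\tilde x$ with $x\ne0$.

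The only marked vector which may fail to be orthogonal to $\tilde x$ is $w_-$. Thus $K\tilde x=\kappa\,(w_-^H\tilde x)\,w_-$ with $\kappa>0$. But $K\tilde x\in V_{-d+1}$ is orthogonal to $q_{d-2}$, whereas $q_{d-2}^Hw_-=1$. So $w_-^H\tilde x=0$, and \eqref{lift} with $c=d-2$ gives $\zeta^Hx=0$. In the same way we find $\tilde y\in B_d$ whose component $y\in Z$ is nonzero and satisfies $\zeta^Hy=0$.

For $i<d$ the vector $H^i\tilde x\in V_{-d+i}$ is orthogonal to $u$. It follows that, for $i\le d$, its component in $Z$ is $\hat G^{\,i}x$. Therefore $v^H\hat G^{\,i}x=0$ for $i\le d-2$, and also for $i=d-1$ if $v\perp B_{-1}$. The analogous statements hold for $y$. From \eqref{deg} and \eqref{side} we get
\begin{equation}\label{sumdeg}
\deg\pi_x+\deg\pi_y\le2d+1 .
\end{equation}
For $i\le d$ and $i'\le d-1$, the vectors $H^i\tilde x\in V_0$ and $H^{i'}\tilde y\in V_1'$ are orthogonal. By \eqref{pin}, their components along the rows are supported on the levels $c\le0$ and $c\ge1$, respectively. Hence their components in $Z$ are orthogonal, that is, $y^H\hat G^{\,i}x=0$ for all $i<2d$. By \eqref{deg}, $y^H\adj(\lambda I-G)\,x$ is a constant $\gamma$.

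At each of the $2d+1$ eigenvalues of $G$ the matrix $M=\adj(\lambda I-G)$ has rank one, so that
\[
(v^HMx)(y^HMv)=(y^HMx)(v^HMv).
\]
Since $G$ is real symmetric, $y^HMv=\pi_{\bar y}(\lambda)$, and $\pi_{\bar y}$ has the same degree as $\pi_y$. In view of \eqref{sumdeg}, there is a constant $t$ with
\begin{equation}\label{factor}
\pi_x\,\pi_{\bar y}=\gamma f+t\chi .
\end{equation}
Apply the functional $F\mapsto F'(0)+2\tau F(0)$ to \eqref{factor}. It vanishes on the left-hand side, because $\zeta^Hx=\zeta^H\bar y=0$. It vanishes on $f$, because $f'(0)/f(0)=-2\tau$. By \eqref{arrow}, its value on $\chi$ is
\[
f(0)\,(\chi/f)'(0)=f(0)\Bigl(1+\sum_ia_i^2\Bigr)\ne0 .
\]
So $t=0$. Both $\pi_x$ and $\pi_{\bar y}$ are nonzero, hence $\pi_x$ divides $f$, and \eqref{bal} provides a balanced set.
\end{proof}

Lemmas~\ref{part}, \ref{yes} and \ref{no} prove the main result of this section.

\begin{thm}\label{hard}
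Let $b\ge2$ be fixed. It is NP-hard to decide whether a matrix $A$ with entries in $\mathbb Q+\mathrm i\mathbb Q$ is unitarily similar to a block tridiagonal matrix with blocks of size at most $b$. This remains true for complex symmetric matrices with $\rank(A-A^H)=6b$.
\end{thm}

\subsection{Case of unbounded block size}

When the block size and the rank of the perturbation may grow, even a rough estimate of $\beta(A)$ is hard to obtain. This happens within the following class.

\begin{definition}
A matrix $A\in\C^{n\times n}$ is \emph{quasiseparable of order $r$} if all submatrices $A(1:j,\,j+1:n)$ and $A(j+1:n,\,1:j)$ have rank at most $r$.
\end{definition}

The bandwidth $\bw(\mathcal T)$ of a graph $\mathcal T$ is the least $k$ for which its vertices can be numbered by distinct integers so that adjacent vertices differ by at most $k$.

Let $\mathcal T$ be a rooted tree with $m\ge2$ vertices and let $\ell\ge m$. Replace every edge by a path with $\ell$ edges, and let $H$ be the adjacency matrix of the new tree. For a vertex $a$ of $\mathcal T$ with parent $a'$, let $a_0=a,\,a_1,\dots,a_\ell=a'$ be the corresponding path. Let $K$ be diagonal, with the entries $1,\dots,2m-1$ at the vertices of $\mathcal T$ and at the vertices $a_1$, and zero elsewhere. Put $A_{\mathcal T}=H+\mathrm iK$.

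\begin{lem}\label{tree}
We have $\bw(\mathcal T)/16\le\beta(A_{\mathcal T})\le4\bw(\mathcal T)$.
\end{lem}
\begin{proof}
Take a block tridiagonal form with blocks of size at most $b$. For every vertex $a$ of $\mathcal T$ choose $t(a)$ with $e_a\not\perp B_{t(a)}$. The projectors $e_ae_a^H$ and $e_{a_1}e_{a_1}^H$ lie in $\W_{2\ell}$. Since $e_{a'}^HH^\ell e_a=1$, we have $e_{a'}e_a^H\in\W_{5\ell}$. By Lemma~\ref{loc}(a), $|t(a)-t(a')|\le5\ell$, and $e_a$ lies in the blocks within distance $2\ell$ of $t(a)$.

Next, $e_{a_1}=e_{a_1}e_{a_1}^HHe_a$, and the recurrence along the path gives $e_{a_0},\dots,e_{a_{\ell-1}}\in\K_{3\ell}(e_a)$. These $\ell$ vectors lie in the blocks within distance $5\ell$ of $t(a)$, and different vertices $a$ have disjoint sets of them. If $\nu$ vertices other than the root satisfy $t\le t(a)\le t+5\ell$, it follows that $\nu\ell\le(15\ell+1)b$, so $\nu\le16b$. Numbering the vertices by increasing $t(a)$ shows that $\bw(\mathcal T)\le16b$.

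Conversely, cut an optimal numbering into consecutive groups of $k=\bw(\mathcal T)$ vertices. The group indices satisfy $|\sigma(a)-\sigma(a')|\le1$. Put each vertex $a$ of $\mathcal T$ in block $\ell\sigma(a)$. For $0<j<\ell$, put $a_j$ in block $\ell\sigma(a)+j(\sigma(a')-\sigma(a))$ if $\sigma(a')\ne\sigma(a)$, and in block $\ell\sigma(a)+\min(j,\ell-j)$ otherwise. This permutation makes $A_{\mathcal T}$ block tridiagonal. A block receives contributions from at most $2k$ vertices $a$, and at most two from each.
\end{proof}

\begin{thm}\label{approx}
For all constants $\alpha\ge1$ and $\varepsilon>0$, it is NP-hard to approximate $\beta(A)$ within the factor $\alpha$. This remains true for $n\times n$ quasiseparable matrices of order two with Gaussian integer entries and $\rank(A-A^H)\le n^\varepsilon$.
\end{thm}
\begin{proof}
A \emph{caterpillar} is a tree in which all vertices of degree larger than two lie on one path, its spine. Dubey, Feige and Unger \cite{DFU11} proved that it is NP-hard to approximate the bandwidth of caterpillars within any constant factor. Apply Lemma~\ref{tree} to a caterpillar, with $\ell=(2m)^{\lceil1/\varepsilon\rceil}$. Then $\rank K=2m-1\le n^\varepsilon$.

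The subdivided tree is again a caterpillar. List its spine in order, and after each spine vertex list its pendant paths one by one, starting from the attached ends. In an initial segment of this list, only the last vertex and the last spine vertex can have neighbors outside the segment. So $A_{\mathcal T}$ is quasiseparable of order two.
\end{proof}

\section{Quasiseparable matrices}

In this section we determine the block size that rank structure alone guarantees. The quasiseparable matrices of order $r$ are exactly those whose off-diagonal entries have the form
\[
A_{ij}=p_i^Ta_{i-1}\cdots a_{j+1}q_j\quad(i>j),\qquad A_{ij}=g_i^Tb_{i+1}\cdots b_{j-1}h_j\quad(i<j),
\]
with $p_i,q_i,g_i,h_i\in\C^r$ and $a_i,b_i\in\C^{r\times r}$ \cite{EG99}. The words ``almost every'' refer to Lebesgue measure on these generators and on the diagonal entries.

\subsection{A finite reduction}

The procedure below splits $A$ into $2J$ parts and runs a different number of Krylov steps on each of them. In this way their large unreduced remainders end up in different blocks. It uses only arithmetic operations, square roots and tests for zero.

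\medskip\noindent
\framebox{\parbox{0.96\textwidth}{\small
{\bf Procedure Staggered\_Lanczos}\\
{\bf Input}: $A\in\C^{n\times n}$ and an integer $J\ge1$.
\begin{enumerate}
\item Split $1,\dots,n$ into $2J$ consecutive groups of size at most $\lceil n/(2J)\rceil$. Label them $i=\pm1,\dots,\pm J$, and let $Z_i$ be their coordinate subspaces. Write $A=\bigoplus_iD_i+E$, where the $D_i$ are the diagonal blocks.
\item Let $S_i$ be the projection onto $Z_i$ of the sum of the ranges of $E$ and $E^H$.
\item Set $F_{i,k}=\K_k(D_i,D_i^H;S_i)$ for $0\le k<|i|$, and $F_{i,|i|}=Z_i$.
\item Return orthonormal bases of $B_0=\sum_iS_i$ and of $B_{\pm k}=\sum_{i=k}^J(F_{\pm i,k}\ominus F_{\pm i,k-1})$, $1\le k\le J$.
\end{enumerate}}}
\medskip

\begin{lem}\label{upper}
The matrix $A$ is block tridiagonal with respect to $B_{-J},\dots,B_J$. If $A$ is quasiseparable of order $r$, these blocks have dimension at most $\lceil n/(2J)\rceil+2^{J+2}r$.
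\end{lem}
\begin{proof}
The spaces $F_{i,k}$ form a chain for $(D_i,D_i^H)$, so $\bigoplus D_i$ is block tridiagonal. The ranges of $E$ and $E^H$ lie in $B_0$, so $E$ contributes only to the central diagonal block.

A block row of $E$ or of $E^H$ has rank at most $2r$. Hence $\dim S_i\le4r$ and $\dim B_0\le8Jr\le2^{J+2}r$. For $1\le k<|i|$ we have $\dim(F_{i,k}\ominus F_{i,k-1})\le4r\,2^k$. Therefore
\[
\dim B_{\pm k}\le\lceil n/(2J)\rceil+4r\,(J-k)2^k,
\]
and $(J-k)2^k\le2^{J-1}$.
\end{proof}

\subsection{Optimality of the reduction}

By Lemma~\ref{generic}, it suffices to find one structured pair which has no narrow chain. We start with a pair in which a short word produces a rank one projector, and whose Krylov subspaces grow at almost the largest possible rate. For a large integer $m$ put
\[
L=\lceil\log_2m\rceil+1,\qquad q=\lceil2\log_2L\rceil,\qquad L'=L+2q+2,\qquad \delta=L+4m/L .
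\]
Note that $2m\le2^L<4m$. Let $\one\in\C^m$ be the vector of ones.

\begin{lem}\label{growth}
There are a real diagonal matrix $D$, a tridiagonal matrix $T$, and a real unit vector $h\in\C^m$ without zero entries, with the following properties. If $Y_0=D+\one\one^T$, then $hh^T$ is a polynomial in $Y_0$ of degree at most $2q+1$, and
\[
\dim\K_{L'}(T,Y_0;h)\ge m-\delta .
\]
\end{lem}
\begin{proof}
Take a binary sequence of period $2^L$ in which each word of length $L$ starts exactly once per period \cite{dB46}. Starting after a one, write it as $0^{d_1}1\,0^{d_2}1\cdots$. A period contains $2^{L-1}\ge m$ groups $0^{d_i}1$. For $i\le m$, let $\omega_i$ be the word of length $L$ which begins at the start of the $i$th group. These words are distinct. Call $i$ \emph{good} if $i\le m-L$ and $\omega_i$ does not contain $q$ consecutive zeros. At most $L+L2^{L-q}\le\delta$ indices are not good.

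Let $D=\diag(\min(d_i,q))_{i\le m}$, let $S$ be the upper shift matrix, and put $\phi_a(\lambda)=\lambda(\lambda-1)\cdots(\lambda-a+1)$. If $i$ is good and $\omega_i=0^{a_0}1\,0^{a_1}\cdots1\,0^{a_k}$, define
\[
x_i=\phi_{a_0}(D)\,S\,\phi_{a_1}(D)\cdots S\,\phi_{a_k}(D)\,\one\ \in\ \K_L(S,D;\one).
\]
For good $j$, the $j$th entry of $x_i$ is $\prod_s\phi_{a_s}(\min(d_{j+s},q))$. It is nonzero exactly when $d_{j+s}\ge a_s$ for all $s$. This holds for $j=i$, and it implies that $\omega_j\le\omega_i$ in lexicographic order. So the $x_i$, restricted to the good indices and suitably ordered, form a nonsingular triangular matrix. Since $Y_0-D$ maps into the span of $\one$, we have $\K_L(S,D;\one)=\K_L(S,Y_0;\one)$. Thus $T=S$ satisfies
\begin{equation}\label{c1}
\dim\K_L(T,Y_0;\one)\ge m-\delta .
\end{equation}

The space $\mathcal C=\spn\{D^i\one:i\ge0\}$ has dimension at most $q+1$, and $Y_0=D$ on $\mathcal C^\perp$. By strict interlacing, the eigenvalues $\theta_a$ of $Y_0$ on $\mathcal C$ are distinct and differ from those of $D$. Their real unit eigenvectors $h_a$ are multiples of $(\theta_aI-D)^{-1}\one$ and satisfy $h_a^T\one\ne0$. The matrix $Y_0$ has at most $2q+2$ distinct eigenvalues, so each $h_ah_a^T$ is a polynomial in $Y_0$ of degree at most $2q+1$. Put $h=h_1$. The condition
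\begin{equation}\label{c2}
h_a^TTh\ne0\qquad\text{for all }a\ne1
\end{equation}
holds for $T=D=Y_0-\one\one^T$.

Both \eqref{c1} and \eqref{c2} define nonempty Zariski open sets of tridiagonal matrices, so some $T$ satisfies both. By \eqref{c2} we have $\one\in\mathcal C\subseteq\K_{2q+2}(T,Y_0;h)$, and \eqref{c1} completes the proof.
\end{proof}

For $r>1$ the projector will have rank $r$, and we must keep its range from spreading over many blocks. We call a pair $M_1,M_2\in\C^{r\times r}$ \emph{expanding} if
\[
\dim(U+M_1U+M_2U)\ge\tfrac43\dim U\qquad\text{for every subspace $U$ with }\dim U\le r/2 .
\]
By \cite[Theorem 1.1]{Re22}, such pairs exist for every $r$, even with $(5-\sqrt5)/2$ in place of $4/3$. They form a Zariski open set, because Grassmannians are projective.

\begin{lem}\label{lower}
For every $r\ge1$ there are a matrix $X\in\C^{mr\times mr}$ of half-bandwidth at most $r$, and a real symmetric matrix $Y$ which is diagonal plus rank $r$, such that the width $b$ of any chain for $(X,Y)$ satisfies
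\[
b\ge\frac{mr}{2L}\left(1-O\Bigl(\frac{\log^2L}{L}\Bigr)\right).
\]
The implied constant is absolute.
\end{lem}
\begin{proof}
With the notation of Lemma~\ref{growth}, put $Y=Y_0\otimes I_r$ and $Q=h\otimes I_r$. Then $QQ^T$ is a polynomial in $Y$ of degree at most $2q+1$. Consider two Zariski open conditions on the linear space of matrices $X$ of half-bandwidth at most $r$:
\begin{enumerate}
\item[(i)] $\dim\K_{L'}(X,Y;Q\C^r)\ge(m-\delta)r$;
\item[(ii)] the pair $M_1=Q^TXQ$, $M_2=Q^TX^2Q$ is expanding.
\end{enumerate}
Condition (i) holds for $X=T\otimes I_r$. For (ii), let $\eta_i>0$ be the square of the $i$th entry of $h$, and take
\[
X=\diag(F/\eta_1,\ F'/\eta_2,\ -F'/\eta_3,\ 0,\dots,0),\qquad F,F'\in\C^{r\times r}.
\]
Then $M_1=F$ and $M_2=F^2/\eta_1+(1/\eta_2+1/\eta_3)F'^2$. Nonsingular matrices have square roots, so every pair arises in this way after a multiple of $I$ is added to $M_2$. This addition does not affect expansion. Both conditions are thus nonempty, and we can fix $X$ such that both $X$ and $X^T$ satisfy them.

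Put $\epsilon=2^{-2q-3}/L$. There are fewer than $2^{L'+1}\le2^{2q+3}\cdot4m$ words of length at most $L'$. Hence (i) implies that
\begin{equation}\label{codim}
\operatorname{codim}U\le\epsilon r\quad\Longrightarrow\quad\operatorname{codim}\K_{L'}(X,Y;QU)\le\delta r+4mr/L\le2\delta r
\end{equation}
for subspaces $U\subseteq\C^r$. The same holds with $X^T$ in place of $X$.

Let $(V_j)$ be a chain of width $b$ for $(X,Y)$, and put $U_j=Q^TV_j$ and $s=2q+3$. Then
\[
QU_j\subseteq V_{j+2q+1},\qquad U_j+M_1U_j+M_2U_j\subseteq U_{j+s}.
\]
So $\dim U_{j+s}\ge\frac43\dim U_j$ when $\dim U_j\le r/2$. The annihilators $U_j^\circ=\{y:y^TU_j=0\}$ satisfy
\[
U_{j+s}^\circ+M_1^TU_{j+s}^\circ+M_2^TU_{j+s}^\circ\subseteq U_j^\circ .
\]
So $\operatorname{codim}U_{j+s}\le\frac34\operatorname{codim}U_j$ when $\dim U_j\ge r/2$.

Let $j$ be the least index with $\dim U_j>\epsilon r$, and put $j'=j+2s\lceil\log_{4/3}(1/\epsilon)\rceil$. Then both $U_{j'}$ and $U_{j-1}^\circ$ have codimension at most $\epsilon r$. The space $V_{j'+2q+1+L'}$ contains $\K_{L'}(X,Y;QU_{j'})$. The space $V_{j-1-L'}$ is annihilated by $\K_{L'}(X^T,Y;QU_{j-1}^\circ)$. By \eqref{codim}, the first of these two members of the chain has codimension at most $2\delta r$, and the second has dimension at most $2\delta r$. Consequently
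\[
b\,(2L'+j'-j+2q+2)\ge(m-4\delta)r .
\]
The factor in parentheses on the left is $2L+O(\log^2L)$, and $\delta=O(m/L)$.
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{qs}
There are absolute constants $c_0$ and $\mu_0$ such that the following holds for all positive integers $n,r$ with $\mu=\log_2(n/r)\ge\mu_0$. For every quasiseparable matrix $A\in\C^{n\times n}$ of order $r$, the procedure {\bf Staggered\_Lanczos} with $J=\lfloor\mu-2\log_2\mu\rfloor$ returns blocks of size at most
\[
\frac{n}{2\mu}\Bigl(1+c_0\frac{\log\mu}{\mu}\Bigr).
\]
For almost every such matrix,
\[
\beta(A)\ge\frac{n}{2\mu}\Bigl(1-c_0\frac{\log^2\mu}{\mu}\Bigr).
\]
The same two statements hold for the matrices $A=X+UV^T$, where $X$ is a complex matrix of half-bandwidth at most $r$ and $U,V\in\C^{n\times r}$, with Lebesgue measure on $(X,U,V)$.
\end{thm}
\begin{proof}
Both families are quasiseparable of order $2r$, and $2^Jr\le n/\mu^2$. So the upper bound follows from Lemma~\ref{upper}.

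For the lower bound, take the pair $(X,Y)$ of Lemma~\ref{lower} with $m=\lfloor n/r\rfloor$. Then $L=\mu+O(1)$ and $mr\ge n(1-2^{-\mu})$. Extend both matrices by zeros to size $n$. Intersecting a chain for the extended pair with the invariant subspace $\C^{mr}$ gives a chain for $(X,Y)$, without increasing the width. So the bound of Lemma~\ref{lower} applies to the extended pair. Each of the two families is the image of a polynomial map, and it contains all matrices of half-bandwidth at most $r$ and all diagonal plus rank $r$ matrices. Lemma~\ref{generic} concludes the proof.
\end{proof}

\section{Conclusions}

We have studied the smallest block size of a block tridiagonal form under unitary similarity. For every fixed $b\ge2$, deciding whether it is at most $b$ is NP-hard, already for bounded rank perturbations of Hermitian matrices. On quasiseparable matrices of order two it is NP-hard to approximate within any constant factor. On complex quasiseparable matrices of order $r$, its generic and largest values are asymptotic to $n/(2\log_2(n/r))$ as $n/r\to\infty$, and a finite procedure attains this size. The bounded blocks found in \cite{BDG13} are therefore not a consequence of rank structure alone.

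All our results concern exact reductions, and the matrices used for Theorem~\ref{hard} have entries whose bit length grows polynomially with $n$. We leave open the complexity of the case $b=1$, and that of approximate reductions.

\end{document}
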